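\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf The exact minimax rate for estimating the probability density function of regression errors}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
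We study the pointwise estimation of the error density in a nonparametric regression whose error is independent of the $d$ covariates. If the regression function has H\"older smoothness $s>0$ and the error density has smoothness $\beta>1/2$, the minimax rate is
\[
n^{-\frac{\beta}{2\beta+1}}+\Big[\frac1{\ln n}\Big(\frac{\ln n}{n}\Big)^{\frac{s}{2s+d}}\Big]^{\beta}+n^{-\frac{4s}{4s+d}}.
\]
The upper and lower bounds agree up to constants. We also find exactly when the kernel estimator built on the true errors can be reproduced to first order from the data. For $s=\beta=2$ this is possible if and only if $d\le5$, and the rate $n^{-2/5}$ is attainable if and only if $d\le 6$.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\R^d\times\R$ which follows the model
\begin{equation}
Y=m(X)+\eps. \label{model}
\end{equation}
Here $m$ is unknown, and the error $\eps$ is centered and independent of $X$. The quantity to be estimated is the value $f(e)$ of the density of $\eps$ at a given point $e$. This density enters prediction intervals, mode forecasts and tests on the error law. As the errors are not observed, the question is how much accuracy is lost by not knowing $m$.

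Most of the literature applies a standard estimator to the residuals. For the distribution function, see Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). For the density and one covariate, Efromovich (2005) attains the integrated risk available with observed errors, and Plancade (2009) bounds the pointwise risk by the larger of a density rate and a regression rate. Samb (2010, 2011) treats a general $d$ with $m$ and $f$ twice differentiable. His kernel estimator has rate $n^{-2/5}$ for $d\le2$ and $n^{-6/(2d+11)}$ for $d\ge3$, and his central limit theorem covers the optimal bandwidths for $d=1$. Devroye, Felber, Kohler and Krzy\.zak (2012) prove $L_1$ consistency. Gy\"orfi and Walk (2013) show, for a twice differentiable density with compact support, that the regression step does not affect the rate when $d\le3$. We know of no published lower bound for the density which reflects the cost of not knowing $m$. Such bounds exist for the error variance: see Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

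This paper determines the minimax rate for all $d\ge1$, $s>0$ and $\beta>1/2$. In the setting of Samb (2010) it is
\begin{equation}
n^{-2/5}\quad\text{for } d\le6,\qquad n^{-4/(d+4)}(\ln n)^{-2(d+2)/(d+4)}\quad\text{for } d\ge7. \label{rate22}
\end{equation}
This improves his rate by a power of $n$ for every $d\ge3$, under weaker conditions on the model. Asymptotic normality at the optimal bandwidth is extended from $d=1$ to $d\le5$.

Several tools come from earlier work. Gaining a logarithm by unbiased estimation of polynomials of degree $\ln n$ is an idea of Lepski, Nemirovski and Spokoiny (1999), developed by Cai and Low (2011) and Han, Jiao and Mukherjee (2020). We apply it at many resolutions at once, to build an analogue of the deconvolution kernel of Stefanski and Carroll (1990). We use the median device of Nemirovski and Yudin (1983) and the identity of Kotlarski (1967), as in Li and Vuong (1998). The identity is applied to pairs of close covariates, which Robins, Li, Tchetgen and van der Vaart (2008) use for the variance; the bias bound is related to that of Gin\'e and Nickl (2008). The lower bound $n^{-4s/(4s+d)}$ adapts the moment matching of Wang et al.\ (2008) and Shen et al.\ (2020), with the quadratic partition of unity and the decomposition into connected components found in Aronow and Lopatto (2026). The lower bound with the logarithmic factor uses a cluster expansion of the kind familiar in statistical mechanics.

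Section 2 constructs the estimator. The assumptions are in Section 3 and the results in Section 4. Section 5 concludes. Section 6 proves the theorems from lemmas which are established in the appendix.

\section{A corrected kernel estimator of the density of the regression error}

The construction uses the constants $s,\beta,L$ of Section 3 and a large constant $A$ depending on them and on $d$. Throughout, $n$ is large and $\ell=\lceil\beta\rceil-1$. Let $K_1$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $K_0(z)=\prod_{a=1}^dK_1(z_a)$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)^d$. Our benchmark is the unfeasible estimator
\[
\wt f_n(e)=\frac1{nb_*}\sum_{i=1}^nK_1\Big(\frac{\eps_i-e}{b_*}\Big),\qquad b_*=n^{-1/(2\beta+1)}.
\]
We distinguish {\it Case I}, where $d\le(2\beta-1)s$, from {\it Case II}, where $d>(2\beta-1)s$.

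\paragraph{First step: residuals.}
The first $n_0$ observations form a training sample, where $n_0=\lfloor n/\ln n\rfloor$ if $d<(2\beta-1)s$ and $n_0=\lfloor n/2\rfloor$ otherwise. Let $B=2\ell+3$ in Case I, and let $B$ be the least odd integer above $\ln n$ in Case II. Let $b_0$ be the smallest reciprocal of a positive integer with $n_0b_0^{2s+d}\ge8LB$, and set
\[
\delta=b_0^s\asymp(B/n_0)^{s/(2s+d)},\qquad N_0=\lceil\delta^{-2}\rceil.
\]
Divide $[0,1]^d$ into cubic cells of side $b_0$. In each cell, cut the first $2BN_0$ training observations falling there into $2B$ consecutive blocks of size $N_0$. If some cell has too few observations, the final estimator is set to $0$.

For $j\ge0$ and $l\le2B$, define $\wt m_{j,l}$ as follows. Split each cell into $2^{jd}$ equal cubes. On such a cube $Q'$, let $U$ be the vector of polynomials obtained by transporting to $Q'$ a fixed $L_2([0,1]^d)$-orthonormal basis of the polynomials of degree less than $s$. Form
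\[
G=2^{jd}N_0^{-1}\sum\mathbf 1(X_i\in Q')U(X_i)U(X_i)^\top,
\]
summing over block $l$ of the cell. If all eigenvalues of $G$ are at least $1/(2L^2)$, then $\wt m_{j,l}$ is on $Q'$ the least squares fit in the basis $U$ to the observations of this block lying in $Q'$. Otherwise it is $0$ on $Q'$.

Let $\wh m$ be the pointwise median of $\wt m_{0,B+1},\dots,\wt m_{0,2B}$, truncated to $[-L,L]$. The residuals are $\wh\eps_i=Y_i-\wh m(X_i)$, $i>n_0$.

\paragraph{Second step: corrected averages.}
Put $w_0=1$. In Case I, take $M=J=0$ and $b_1=b_*$. In Case II, take
\[
\kappa=1-\frac{(2\beta+1)s}{2s+d}\in(0,1),\quad M=\Big\lfloor\frac{\kappa\ln n}{2d+s}\Big\rfloor,\quad J=\Big\lceil\frac{\log_2M}{s}\Big\rceil,\quad b_1=\frac{A\delta}{M}.
\]
For a polynomial $P(z)$, write $[P]_M$ for the sum of its coefficients of degree at most $M$. With $\wt m_{-1,l}=\wh m$, define for $1\le k\le M$
\[
\wh D_l(z,x)=\sum_{j=0}^Jz^{j+1}\big(\wt m_{j,l}(x)-\wt m_{j-1,l}(x)\big),\qquad w_k(x)=\Big[\prod_{l=1}^k\wh D_l(\cdot,x)\Big]_M.
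\]
The weight $w_k$ estimates $(m-\wh m)^k$. The truncation limits the number of factors taken from the fine levels, which are the noisy ones. For a smooth function $T$, our substitute for the average of the $T(\eps_i)$ is
\[
S_n(T)=\frac1{n-n_0}\sum_{i>n_0}\sum_{k=0}^M\frac{(-1)^k}{k!}\,w_k(X_i)\,T^{(k)}(\wh\eps_i).
\]
It will be applied to the following {\it test functions}:
\[
T_p(y)=\frac1{b_1}K_1^{(p)}\Big(\frac{y-e}{b_1}\Big)\ \ (0\le p\le\ell),\qquad E_t(y)=\exp(\ii ty)\ \ (|t|\le1),\qquad\Id(y)=y.
\]

\paragraph{Third step: the remaining moments.}
The statistic $S_n(T_0)$ estimates the density of $\eps$ plus a disturbance of order $b_1$. We estimate the first $\ell$ moments of this disturbance and remove their effect. If $\ell=0$ there is nothing to do. If $\ell=1$, set $\wt a_1=S_n(\Id)$. If $\ell\ge2$, let $b_2=n^{-2/(4s+d)}$ and, for $r=0,1$,
\[
U_r(t)=\frac1{n(n-1)b_2^d}\sum_{i\ne j}Y_i^r\exp\big(\ii t(Y_i-Y_j)\big)\chi(X_i)\chi(X_j)K_0\Big(\frac{X_i-X_j}{b_2}\Big).
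\]
Let $\wh\lambda(t)$ be the projection of $U_1(t)/U_0(t)$ on the disc $\{|z|\le A\}$, or $0$ if $U_0(t)=0$. The characteristic function $\phi$ of $\eps$ is estimated by
\[
\wh\phi(t)=\exp\Big(\ii\int_0^t\big(\wh\lambda(u)-\wh\lambda(0)\big)du\Big).
\]
Then $\wt a_1,\dots,\wt a_\ell$ solve the Vandermonde system
\begin{equation}
1+\sum_{q=1}^\ell\wt a_q(\ii t_j)^q=\frac{S_n(E_{t_j})}{\wh\phi(t_j)},\qquad t_j=\frac j{\ell\sqrt L},\quad 1\le j\le\ell. \label{vand}
\end{equation}
For any $\ell\ge1$, let $\wh a_q$ be the real part of $\wt a_q$ truncated to $[-(2L)^q,(2L)^q]$. Put $\wh c_0=1$ and $\wh c_p=-\sum_{q=1}^p\wh a_q\wh c_{p-q}$. The estimator $\wh f_n(e)$ is the truncation to $[-2L,2L]$ of
\[
f_n^\circ(e)=\sum_{p=0}^\ell\wh c_p\,b_1^{-p}S_n(T_p).
\]

\section{Assumptions}

For $a>0$, let $\cH^a(L)$ be the set of functions whose partial derivatives of order less than $a$, including order $0$, are bounded by $L$, and whose derivatives of order $\lceil a\rceil-1$ are H\"older with exponent $a-\lceil a\rceil+1$ and constant $L$. Fix $d\ge1$, $s>0$ and $\beta>1/2$. Take $L\ge3$ so large that the densities of $\mathcal N(0,v)$, $1\le v\le3$, lie in $\cH^\beta(L-1)$.

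\medskip\noindent
$\mathbf{(A_1)}$ {\it $X$ has a density $g$ on $[0,1]^d$ with $1/L\le g\le L$. If both $\beta>2$ and $s>1$, then also $g\in\cH^{s-1}(L)$.}

\smallskip\noindent
$\mathbf{(A_2)}$ {\it $m\in\cH^s(L)$ on $[0,1]^d$.}

\smallskip\noindent
$\mathbf{(A_3)}$ {\it $\eps$ is independent of $X$, $\E\eps=0$ and $\E\eps^2\le L$.}

\smallskip\noindent
$\mathbf{(A_4)}$ {\it $f\in\cH^\beta(L)$ on $\R$.}

\medskip
Let $\cP$ be the set of laws satisfying \eqref{model} and $(A_1)$--$(A_4)$. For $s=\beta=2$ we need no smoothness of $g$ and two moments of $\eps$, where Samb (2010) has two derivatives and six moments. The shape of the support is immaterial. Under his assumptions there is a cube on which $g$ is continuous and positive. Given their number, the observations in that cube form, after rescaling, a sample from a law in $\cP$ with the same $f$, for some $L$.

\section{Main results}

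We give in turn the upper bound, the matching lower bound, and the comparison with $\wt f_n(e)$. Define
\[
r_n=n^{-\frac{\beta}{2\beta+1}}+\Big[\frac1{\ln n}\Big(\frac{\ln n}{n}\Big)^{\frac{s}{2s+d}}\Big]^{\beta}+n^{-\frac{4s}{4s+d}},\qquad d^*=s\min\Big\{2\beta-1,\ 4+\frac4\beta\Big\}.
\]

\subsection{Pointwise rate of convergence}

\begin{thm}\label{upper}
If the constant $A$ is large enough, there is a constant $C$ such that, for all large $n$ and all $e\in\R$,
\[
\sup_{\cP}\E\big|\wh f_n(e)-f(e)\big|\le Cr_n.
\]
\end{thm}

For $s=\beta=2$ this is \eqref{rate22}. When $d\ge7$, the error is smaller by a power of $\ln n$ than $n^{-4/(d+4)}$, the minimax {\it squared} error for $m$.

\subsection{Optimality of the rate}

\begin{thm}\label{lower}
For each $e\in\R$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check f_n}\ \sup_{\cP}\Pp\big(|\check f_n-f(e)|\ge cr_n\big)\ge\frac14,
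\]
where the infimum is over all estimators. The bound holds even if $X$ is known to be uniform.
\end{thm}

So $r_n$ is the minimax rate, and the rate $n^{-\beta/(2\beta+1)}$ of observed errors is attainable if and only if $d\le d^*$. For $s=1$ and $\beta=2$ this is the range $d\le3$ met in Gy\"orfi and Walk (2013). The third term of $r_n$ is negligible when $\beta\le2$, and the second when $\beta\ge4$. In between, all three can occur. For $s=2$ and $\beta=7/2$, the first term dominates for $d\le10$, the third for $11\le d\le24$, and the second for $d\ge25$.

\subsection{Asymptotic normality}

Call an estimator $\check f_n$ {\it equivalent} to $\wt f_n(e)$ if
\[
\sup_{\cP}\Pp\big(\sqrt{nb_*}\,|\check f_n-\wt f_n(e)|>\eta\big)\to0\quad\text{for every }\eta>0.
\]

\begin{thm}\label{normal}
(i) If $d<d^*$, then $\wh f_n(e)$ is equivalent to $\wt f_n(e)$. For each law in $\cP$ with $f(e)>0$,
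\[
\sqrt{nb_*}\,\big(\wh f_n(e)-\E\wt f_n(e)\big)\stackrel d\to\mathcal N\Big(0,\ f(e)\int K_1^2(v)dv\Big).
\]
(ii) If $d\ge d^*$, no estimator is equivalent to $\wt f_n(e)$.
\end{thm}

For $s=\beta=2$ we have $d^*=6$. Not knowing $m$ thus has no first order effect for $d\le5$. For $d=6$ the rate $n^{-2/5}$ survives but equivalence fails, and for $d\ge7$ the rate is lost as well.

\section{Conclusion}

The unknown regression function limits the estimation of $f(e)$ in two ways. Its unresolved fluctuations hide the phase of a fast oscillation of $f$, which gives the second term of $r_n$. They can also imitate a change of the error variance, which gives the third. Theorem \ref{upper} shows that there is no further loss in rate. The estimator is tuned with $s$, $\beta$ and $L$. We have not treated adaptation to these constants, the range $\beta\le1/2$, or designs rougher than $(A_1)$ allows.

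\section{Proofs section}

The letters $c,C$ denote positive constants which do not depend on $n$, on the law in $\cP$, or on running indices such as $j$ and $k$. In the lower bounds they may depend on $e$.

The expected number of training observations in a cell is at least $n_0b_0^d/L\ge4BN_0$. By Chernoff's bound, some cell has too few with probability $O(n^{-2})$. We therefore continue the training sample with fictitious independent observations until all blocks are full. This changes the bounded variable $\wh f_n(e)$ with probability $O(n^{-2})$. The blocks are now independent of each other and of the observations $i>n_0$, and each block of a cell $Q$ is an i.i.d.\ sample from the law of $(X,Y)$ given $X\in Q$.

\subsection*{Intermediate lemmas}

\begin{lem}\label{fit}
Let $m_j=\E\wt m_{j,1}$. For $0\le j\le J$, every $x$, every cell $Q$ and every $u>0$,
\[
|m_j(x)-m(x)|\le C2^{-js}\delta,\qquad\E|\wt m_{j,1}(x)-m(x)|^2\le C2^{jd}\delta^2,
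\]
and $\Pp(\sup_Q|\wh m-m|>u\delta)\le(C_0/u)^B$ for a constant $C_0$.
\end{lem}

In Case I, let $\rho=m-\wh m$ and let $\cE$ be the sure event. In Case II, let $\rho=m-m_J$ and $\cE=\{\|\wh m-m\|_\infty\le C_0\exp(3)\delta\}$. Set
\[
a_q=\frac1{q!}\int\rho^qg,\qquad\Theta=1+\frac1{b_1}\Big(\int|\rho|^{\ell+1}g\Big)^{1/(\ell+1)},\qquad\|Z\|=\big(\E|Z|^2\mathbf 1_{\cE}\big)^{1/2}.
\]
In Case I, $\delta\le Cb_1$, and Lemma \ref{fit} gives $\E|\rho(x)|^{2\ell+2}\le C\delta^{2\ell+2}$. In Case II it gives $\|\rho\|_\infty\le C\delta/M\le Cb_1$. So in both cases
\begin{equation}
\Pp(\cE^c)\le n^{-2},\qquad|\rho|\le2L,\qquad\E\Theta^{2\ell+2}\le C,\qquad|a_q|\le(\Theta b_1)^q\quad(q\le\ell). \label{theta}
\end{equation}

\begin{lem}\label{weights}
In Case II, let $\E'$ be the expectation given the blocks $l>B$, and put $w_k=0$ for $k>M$. There is a constant $C_1$, not depending on $A$, such that on $\cE$, for all $k\ge0$ and all $x$,
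\[
\big(\E'w_k(x)^2\big)^{1/2}\le2^{dM+1}(C_1\delta)^k,\qquad
\big|\E'w_k(x)-(m_j-\wh m)^k(x)\big|_{j=J}\le C2^{-sM/2}(C_1\delta)^k\,\mathbf 1(k>\ell).
\]
\end{lem}

\begin{lem}\label{test}
For a test function $T$ put $\bar T(u)=\E T(\eps+u)$, and let $F=\bar T_0$. Then $|F(0)-f(e)|\le Cb_1^\beta$, $\bar T_p=b_1^pF^{(p)}$, and
\[
\sup_{|u|\le2L}\E|T^{(k)}(\eps+u)|^2\le Cb_1^{-2k-1}\quad(k\ge0),\qquad\|\bar T^{(k)}\|_\infty\le Cb_1^{\min(\beta-k,0)}\quad(k\ge1).
\]
\end{lem}

\begin{lem}\label{expansion}
Let $\cR(T)=S_n(T)-\sum_{q=0}^\ell a_q\bar T^{(q)}(0)$. If $A$ is large enough, then $\|\cR(T)\|\le Cb_1^\beta$ for every test function $T$.
\end{lem}

\begin{lem}\label{cf}
Let $v_n=n^{-1/2}+n^{-4s/(4s+d)}$. If $\beta>2$ and $A$ is large enough, then for $0\le t\le L^{-1/2}$ we have $|\wh\phi(t)|\ge c$ and $\E|\phi(t)/\wh\phi(t)-1|^2\le Cv_n^2$.
\end{lem}

The last two lemmas serve the lower bounds. Let $\gamma$ be the standard normal density.

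\begin{lem}\label{perturb}
Fix $\vartheta\in(0,1]$. For all small enough $c_0>0$ and $b>0$ there is a real function $\psi(y)=\int\exp(\ii ty)\psi_*(t)dt$, with $\psi_*$ supported in $\{1\le b|t|\le1+\vartheta\}$, such that $f_\pm=\gamma(1\pm\psi)$ are densities satisfying $(A_3)$ and $(A_4)$, and
\[
\int|\psi_*|\le Cc_0b^\beta,\qquad\int\psi^2\gamma\le Cc_0^2b^{2\beta+1},\qquad|f_+(e)-f_-(e)|\ge cc_0b^\beta.
\]
Here $c$ and $C$ do not depend on $c_0$ or $b$.
\end{lem}

Fix a smooth $\Phi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{k\in\mathbb Z^d}\Phi(\cdot-k)=1$. When $1/h$ is an integer, define on $[0,1]^d$
\[
\Phi_k(x)=\Phi(x/h-k),\qquad\Psi_k=\Phi_k\Big/\Big(\sum_{k'}\Phi_{k'}^2\Big)^{1/2},\qquad k\in\{0,\dots,1/h\}^d.
\]
On a grid cell of side $h$, only the functions indexed by its vertices are nonzero. Both $\sum u_k\Phi_k$ and $\sum u_k\Psi_k$ lie in $\cH^s(Ch^{-s}\max|u_k|)$.

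\begin{lem}\label{varprior}
Let $d>4s$, $\sigma^2\in\{1,2\}$, $1/h=\lceil n^{2/(4s+d)}\rceil$ and $\varrho=c_0h^s$, and let $X$ be uniform. Let $P_0$ be the law of the sample when $m=0$ and $\eps\sim\mathcal N(0,\sigma^2(1+\varrho^2))$. Let $P_1$ be its law when $\eps\sim\mathcal N(0,\sigma^2)$ and $m=\sigma\varrho\sum_k\zeta_k\Psi_k$, with i.i.d.\ $\zeta_k$. One can choose $c_0>0$ and a fixed bounded law for $\zeta_k$, with mean $0$ and variance $1$, such that for large $n$ all these models lie in $\cP$ and $\mathrm{TV}(P_0,P_1)\le1/4$.
\end{lem}

The proofs of the lemmas are in Appendix A.

\subsection*{Proof of Theorem \ref{upper}}

Define $c_0=1$ and $c_p=-\sum_{q=1}^pa_qc_{p-q}$. By \eqref{theta}, $|c_p|\le C(\Theta b_1)^p$. We first show that
\begin{equation}
\|\wh c_p-c_p\|\le C(b_1^\beta+v_n). \label{cp}
\end{equation}
If $\ell=1$, then $\wt a_1-a_1=\cR(\Id)$. If $\ell\ge2$, then $\bar E_t(u)=\phi(t)\exp(\ii tu)$, so \eqref{vand} reads
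\begin{equation}
\sum_{q=1}^\ell(\wt a_q-a_q)(\ii t_j)^q=\Big(\frac{\phi(t_j)}{\wh\phi(t_j)}-1\Big)\sum_{q=0}^\ell a_q(\ii t_j)^q+\frac{\cR(E_{t_j})}{\wh\phi(t_j)}. \label{aq}
\end{equation}
The matrix of this system is fixed and invertible. In both cases Lemmas \ref{expansion} and \ref{cf} give $\|\wt a_q-a_q\|\le C(b_1^\beta+v_n)$. Passing to $\wh a_q$ does not increase the error. Since $c_p$ is a fixed polynomial in bounded arguments, \eqref{cp} follows.

By the definition of $\cR$,
\[
b_1^{-p}S_n(T_p)=\sum_{q=0}^\ell a_qF^{(p+q)}(0)+b_1^{-p}\cR(T_p).
\]
As $p\le\ell<\beta$, Lemma \ref{test} and \eqref{theta} bound each term of the sum by $C\Theta^\ell$. Hence $\|b_1^{-p}S_n(T_p)\|\le C$. Since $\sum_{p+q=k}c_pa_q=0$ for $1\le k\le\ell$,
\begin{equation}
\begin{split}
f_n^\circ(e)-F(0)={}&\sum_{p=1}^\ell(\wh c_p-c_p)b_1^{-p}S_n(T_p)+\sum_{\substack{p,q\le\ell\\p+q>\ell}}c_pa_qF^{(p+q)}(0)\\
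&+\sum_{p=0}^\ell c_pb_1^{-p}\cR(T_p).
\end{split}\label{dec}
\end{equation}
The second sum is at most $C\Theta^{2\ell}b_1^\beta$ in absolute value. Apply the Cauchy--Schwarz inequality to the other two, using \eqref{cp}, \eqref{theta} and Lemma \ref{expansion}. This gives $\E|f_n^\circ(e)-F(0)|\mathbf 1_\cE\le C(b_1^\beta+v_n)$. With Lemma \ref{test} and the final truncation,
\[
\E|\wh f_n(e)-f(e)|\le C(b_1^\beta+v_n+n^{-2}).
\]
The quantity $b_1^\beta$ has the order of the first term of $r_n$ in Case I and of the second in Case II. Finally $v_n\le r_n$. \eop

\subsection*{Proof of Theorem \ref{lower}}

Let $X$ be uniform. We use Le Cam's method. Suppose that two priors give $\cP$ a mass tending to $1$, that $f(e)$ is constant under each with values $2\Delta_n$ apart, and that the two laws of the sample are at total variation distance at most $1/4$. Then every estimator errs by at least $\Delta_n$, under some law in $\cP$, with probability at least $3/8-o(1)$. It is enough to find such priors for each term of $r_n$.

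\medskip\noindent{\it First term.}
Take $m=0$ and the densities of Lemma \ref{perturb} with $b=b_*$ and $\vartheta=1$. The Kullback divergence between the samples is at most $Cn\int\psi^2\gamma\le Cc_0^2$. Choose $c_0$ small.

\medskip\noindent{\it Third term.}
It is smaller than the first unless $d>4s$. In that case use Lemma \ref{varprior} with $\sigma^2\ne e^2$. The $\mathcal N(0,v)$ density at $e$ has a nonzero derivative in $v$ at $v=\sigma^2$. So the two values of $f(e)$ differ by at least $c\varrho^2\asymp n^{-4s/(4s+d)}$.

\medskip\noindent{\it Second term. Step 1: the priors.}
Let $1/h=\lceil(n/\ln n)^{1/(2s+d)}\rceil$ and $N=nh^d$. Under both priors
\[
m=m_u=\sum_ku_k\Phi_k,\qquad u_k\ \text{i.i.d.}\ \mathcal N(0,\tau_0^2),\qquad\tau_0=c'h^s/\sqrt{\ln n}.
\]
With probability tending to $1$, $\max|u_k|\le2c'h^s$, and then $m\in\cH^s(L)$ if $c'$ is small. Define
\[
\tau^{-2}=\tau_0^{-2}+2^{d+1}N\asymp h^{-2s}\ln n,\qquad b=\frac\tau{A'\sqrt{\ln n}}\asymp\frac{h^s}{\ln n},
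\]
\[
\alpha=\frac{(2\beta-1)s}{5(2s+d)},\qquad\eta=n^{-\alpha},\qquad R=\lceil1/\alpha\rceil.
\]
The constant $A'$ is chosen in Step 4. The two priors use the densities $f_+$ and $f_-$ of Lemma \ref{perturb}, with this $b$ and $\vartheta=1/(4R)$. Their values at $e$ differ by at least $cb^\beta$, which is the required order. Since $Nb^{2\beta+1}=n^{-5\alpha+o(1)}$, we have
\begin{equation}
N\int\psi^2\gamma=o(\eta^4),\qquad\|\psi\|_\infty\le\int|\psi_*|=o(\eta^2). \label{small}
\end{equation}
With probability tending to $1$, each grid cell of side $h$ contains at most $2N$ of the $X_i$. Fix such a design. We show that the total variation distance tends to $0$, uniformly over these designs. Note that there are at most $n$ cells.

\medskip\noindent{\it Step 2: an additional observation.}
The matrix $\boldsymbol\Phi=(\Phi_k(X_i))_{i,k}$ has nonnegative entries, row sums $1$ and column sums at most $2^{d+1}N$. Hence $\boldsymbol\Phi^\top\boldsymbol\Phi\preceq2^{d+1}NI$. We also reveal
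\[
Z=(2^{d+1}NI-\boldsymbol\Phi^\top\boldsymbol\Phi)^{1/2}u+\eps',
\]
where $\eps'$ is an independent standard normal vector. This can only increase the distance. Let $\cD=(Y_1,\dots,Y_n,Z)$, and let $\Pp_0$ refer to the same model with standard normal errors. By the Gaussian posterior formula, under $\Pp_0$,
\begin{equation}
u=\E_0[u\mid\cD]+v,\qquad v\sim\mathcal N(0,\tau^2I)\ \text{independent of }\cD. \label{post}
\end{equation}
For a cell $Q$, let $\Lambda_Q^\pm=\prod_{X_i\in Q}(1\pm\psi(\eps_i))$. The two laws of $\cD$ have densities $\E_0[\prod_Q\Lambda_Q^\pm\mid\cD]$ with respect to its law under $\Pp_0$.

\medskip\noindent{\it Step 3: reduction to sparse sets of cells.}
Write $\Lambda_Q^\pm=1-\eta+\eta H_Q^\pm$. Then $\E_0H_Q^\pm=1$ and $H_Q^\pm\ge-1/\eta$. Let $\theta=\eta^{-2}$. For $|x|\le1/(2\theta)$ we have $(1+x)^{-\theta}\le1-\theta x+C\theta^2x^2$. So \eqref{small} and $\int\psi\gamma=0$ give $\E_0(\Lambda_Q^\pm)^{-\theta}\le C$, and
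\[
\Pp_0(H_Q^\pm<0)=\Pp_0(\Lambda_Q^\pm<1-\eta)\le C(1-\eta)^\theta\le C\exp(-1/\eta).
\]
Thus $\E_0|H_Q^\pm|\le1+1/n$. The errors in different cells are independent. Therefore, for any set $\cA$ of cells and any choice of a sign for each cell,
\begin{equation}
\E_0\prod_{Q\in\cA}|H_Q^\pm|\le3. \label{three}
\end{equation}
Put $H_\cA^\pm=\prod_{Q\in\cA}H_Q^\pm$ and $\Delta(\cA)=\E_0\big|\E_0[H_\cA^+-H_\cA^-\mid\cD]\big|$, so that $\Delta(\cA)\le6$. Draw $\cA$ by including each cell independently with probability $\eta$. Then $\prod_Q\Lambda_Q^\pm$ is the average of $H_\cA^\pm$ over $\cA$. Hence the total variation distance is at most the average of $\Delta(\cA)$.

Call two cells adjacent if they share a vertex. The probability that $\cA$ has a connected component with more than $R$ cells is at most $Cn\eta^{R+1}\to0$. It remains to bound $\Delta(\cA)$ when all its components have at most $R$ cells.

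\medskip\noindent{\it Step 4: one component.}
Let $\cC$ be such a component, and write $\psi_S=\prod_{i\in S}\psi(\eps_i)$. Expanding the products gives
\[
H_\cC^+-H_\cC^-=2\sum_{|S|\text{ odd}}\eta^{-k(S)}\psi_S.
\]
Here $S$ runs over sets of observations in $\cC$, and $k(S)\le R$ is the number of cells met by $S$. Split this sum as $G_1+G_2$, according as $|S|\le2R$ or $|S|>2R$. The $\psi_S$ are orthogonal under $\Pp_0$, so \eqref{small} gives
\begin{equation}
\E_0G_2^2\le4\eta^{-2R}\sum_{k>2R}\Big(2RN\int\psi^2\gamma\Big)^k\le\eta^{6R}\le n^{-6}. \label{G2}
\end{equation}
For a term of $G_1$, insert the Fourier representation of each $\psi(\eps_i)$. By \eqref{post}, $\eps_i$ is a function of $\cD$ minus $\sum_kv_k\Phi_k(X_i)$. Hence
\[
|\E_0[\psi_S\mid\cD]|\le\int\exp\Big(-\frac{\tau^2}2\sum_k\omega_k^2\Big)\prod_{i\in S}|\psi_*(t_i)|\,dt_i,\qquad\omega_k=\sum_{i\in S}t_i\Phi_k(X_i).
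\]
Each $bt_i$ is within $1/(4R)$ of $1$ or $-1$. As $|S|$ is odd and at most $2R$,
\[
\Big|\sum_k\omega_k\Big|=\Big|\sum_{i\in S}t_i\Big|\ge\frac1{2b}.
\]
At most $2^dR$ of the $\omega_k$ are nonzero, so $\sum_k\omega_k^2\ge1/(2^{d+2}Rb^2)$. Therefore $|\E_0[\psi_S\mid\cD]|\le n^{-A'^2/(2^{d+3}R)}$. The sum $G_1$ has at most $n^{2R}$ terms, and $\alpha,R$ do not depend on $A'$. We can thus fix $A'$ so that
\begin{equation}
|\E_0[G_1\mid\cD]|\le n^{-3}. \label{G1}
\end{equation}

\noindent{\it Step 5: all components.}
Change the signs one component at a time. This writes $H_\cA^+-H_\cA^-$ as a sum of at most $n$ terms $(H_\cC^+-H_\cC^-)W=(G_1+G_2)W$, where $W$ is a product as in \eqref{three} over the other components. Under $\Pp_0$, $G_2$ and $W$ are independent, since they involve different errors. Given $\cD$, $G_1$ and $W$ are independent, since they involve different coordinates of $v$. By \eqref{three}--\eqref{G1},
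\[
\E_0\big|\E_0[(G_1+G_2)W\mid\cD]\big|\le n^{-3}\E_0|W|+\E_0|G_2|\,\E_0|W|\le6n^{-3}.
\]
So $\Delta(\cA)\le6n^{-2}$, and the total variation distance tends to $0$. \eop

\subsection*{Proof of Theorem \ref{normal}}

If $d\le d^*$ we are in Case I, so $b_1=b_*$ and $(nb_1)^{-1/2}=b_1^\beta$. We shall use
\begin{equation}
\E|T_0(\eps+u)-T_0(\eps)|^2\le Lu^2\int(T_0')^2\le Cu^2b_1^{-3}. \label{shift}
\end{equation}

\noindent{\it Part (i).}
All stochastic orders are uniform over $\cP$. Since $d<d^*$, we have $n_0=o(n)$, $\delta=o(b_1)$ and $v_n=o(b_1^\beta)$. Also $\int|\rho|^qg=O_\Pp(\delta^q)$ for $q\le2\ell+2$, so $a_q=O_\Pp(\delta^q)$ and $c_p=O_\Pp(\delta^p)$.

Given the training sample, $S_n(T)$ is an i.i.d.\ average with mean $\int\bar T(\rho)g$. For $T=E_t$ or $T=\Id$, its summands have bounded variance and $\bar T^{(\ell+1)}$ is bounded. Hence $\cR(T)=O_\Pp(n^{-1/2}+\delta^{\ell+1})=o_\Pp(b_1^\beta)$ for these $T$. The proof of \eqref{cp} now gives $\wh c_p-c_p=o_\Pp(b_1^\beta)$. As $\delta=o(b_1)$, every term of \eqref{dec} other than $\cR(T_0)$ is $o_\Pp(b_1^\beta)$.

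Let $\bar f_n$ be the average of the $T_0(\eps_i)$, $i>n_0$. By \eqref{shift}, $S_n(T_0)-\bar f_n$ has conditional variance $O_\Pp(\delta^2/(nb_1^3))=o_\Pp(b_1^{2\beta})$. Its conditional mean is
\[
\int F(\rho)g-F(0)=\sum_{q=1}^\ell a_qF^{(q)}(0)+O_\Pp\big(b_1^\beta(\delta/b_1)^{\ell+1}\big).
\]
So $\cR(T_0)=\bar f_n-F(0)+o_\Pp(b_1^\beta)$, and $f_n^\circ(e)=\bar f_n+o_\Pp(b_1^\beta)$. The difference $\bar f_n-\wt f_n(e)$ is centered with variance $O(n_0/(n^2b_1))=o(b_1^{2\beta})$. The final truncation is inactive with probability tending to $1$. This proves equivalence. The limit law follows from Lyapunov's theorem, since $b_1\mathrm{Var}\,T_0(\eps)\to f(e)\int K_1^2$, $\E|T_0(\eps)|^3\le Cb_1^{-2}$ and $nb_1\to\infty$.

\medskip\noindent{\it Part (ii), $d>d^*$.}
An equivalent estimator would have error $O_\Pp(b_*^\beta)$ uniformly over $\cP$. As $b_*^\beta=o(r_n)$, this contradicts Theorem \ref{lower}.

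\medskip\noindent{\it Part (ii), $d=d^*=(2\beta-1)s$.}
Let $X$ be uniform, $f=\gamma$ and $1/h=\lceil n^{1/(2s+d)}\rceil$. Then $h^s\asymp b_1$ and $nh^d\asymp b_1^{-2}$. For a cell $Q=x_Q+[0,h)^d$ let $\mu_Q(x)=ch^s\chi((x-x_Q)/h)$. Take $m=\sum_Q\zeta_Q\mu_Q$ with independent uniform signs $\zeta_Q$. For small $c$ these models lie in $\cP$.

Given the data, the signs are independent with log-odds $O_Q=2\sum_iY_i\mu_Q(X_i)$, and $\E O_Q^2\le C$. Moreover, $\wt f_n(e)$ is a function of the data plus $\sum_Q\zeta_QV_Q$, where
\[
V_Q=\frac1{2n}\sum_{i=1}^n\big[T_0(Y_i-\mu_Q(X_i))-T_0(Y_i+\mu_Q(X_i))\big].
\]
Given the signs, the brackets are i.i.d., bounded by $C/b_1$, and have mean $O(h^d)$. Their second moment is
\[
\frac1{b_1}\int_Q\int\big[K_1(v)-K_1(v+2\zeta_Q\mu_Q(x)/b_1)\big]^2\gamma(e+b_1v)\,dv\,dx\asymp\frac{h^d}{b_1},
\]
because $\mu_Q/b_1$ stays in a compact subset of $(0,\infty)$ on a fixed fraction of $Q$. Since $nh^db_1\to\infty$, the Berry--Esseen theorem shows that $V_Q$, once standardized, is asymptotically normal. So for suitable constants, the event
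\[
|V_Q|\ge\lambda_0:=c\,h^{d/2}b_1^\beta,\qquad|O_Q|\le C
\]
has probability at least $1/2$. With probability at least $1/3$, it then occurs for at least a quarter of the cells.

Write $\mathcal Q(Z,\lambda)=\sup_a\Pp(a\le Z\le a+\lambda)$. The Kolmogorov--Rogozin inequality (Petrov, 1995, Chapter 2) states that, for independent $Z_k$ and $0<\lambda_0\le\lambda$,
\[
\mathcal Q\Big(\sum_kZ_k,\lambda\Big)\le C\frac\lambda{\lambda_0}\Big(\sum_k\big(1-\mathcal Q(Z_k,\lambda_0)\big)\Big)^{-1/2}.
\]
Apply it given the data to the $\zeta_QV_Q$, with $\lambda=2\eta b_1^\beta$. On the event of probability $1/3$ above, the right side is at most $C\eta$. For a small fixed $\eta$, every estimator thus satisfies $\Pp(|\check f_n-\wt f_n(e)|>\eta b_1^\beta)\ge1/6$ for large $n$, on average over the signs.

\medskip\noindent{\it Part (ii), $d=d^*=(4+4/\beta)s$.}
Now $\beta>2$ and $d>4s$. Use Lemma \ref{varprior} with $\sigma^2\ne e^2$, for which $\varrho^2\asymp b_1^\beta=o(b_1^2)$. Suppose that $\check f_n$ is equivalent to $\wt f_n(e)$, and consider the statistic $W=n^{-1}\sum_iT_0(Y_i)-\check f_n$. Under $P_0$ we have $Y_i=\eps_i$, so $W=o_\Pp(\varrho^2)$. Under $P_1$, \eqref{shift} gives
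\[
W=\int\big[F(m(x))-F(0)\big]dx+o_\Pp(\varrho^2).
\]
As $f$ is a fixed normal density, the first three derivatives of $F$ are bounded and $F''(0)\to f''(e)\ne0$. The integral therefore has mean $\sigma^2\varrho^2F''(0)/2+O(\varrho^3)$. Its variance is $O(\varrho^2h^d)=o(\varrho^4)$, since values of $m$ at sup-distance above $2h$ are independent. So $W/\varrho^2$ tends in probability to $0$ under $P_0$ and to a nonzero constant under $P_1$. This contradicts $\mathrm{TV}(P_0,P_1)\le1/4$. \eop

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of the intermediate results}

\subsection*{Proof of Lemma \ref{fit}}

Fix a cube $Q'$ of level $j$. By $(A_1)$, $\E G\succeq L^{-2}I$. Bernstein's inequality, applied to each entry, shows that the eigenvalue condition fails with probability at most $C\exp(-cN_02^{-jd})$. This is smaller than any power of $1/n$, because $N_0\ge n^c$ and $2^{Jd}\le(\ln n)^C$. On that event the error is at most $L$, so its contribution is negligible.

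Otherwise the fit reproduces polynomials of degree less than $s$. Let $r$ be $m$ minus its Taylor polynomial at the center of $Q'$, so that $|r|\le C2^{-js}\delta$ on $Q'$. Then
\[
\wt m_{j,1}(x)-m(x)=U(x)^\top G^{-1}\frac{2^{jd}}{N_0}\sum\mathbf 1(X_i\in Q')U(X_i)\big(r(X_i)+\eps_i\big)-r(x).
\]
Here $U$ and $G^{-1}$ are bounded, and $2^{jd}N_0^{-1}\sum\mathbf 1(X_i\in Q')$ has a bounded second moment. So the supremum over $Q'$ of the part involving $r$ has $L_2$ norm at most $C2^{-js}\delta$. The part involving the $\eps_i$ is centered given the covariates, and its supremum has second moment at most $C2^{jd}/N_0\le C2^{jd}\delta^2$. This gives the first two claims, and also $\E\sup_Q|\wt m_{0,l}-m|^2\le C\delta^2$.

If $\sup_Q|\wh m-m|>u\delta$, the same holds for more than half of the $B$ independent fits. This has probability at most $2^B(C/u^2)^{B/2}$. \eop

\subsection*{Proof of Lemma \ref{weights}}

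We omit $x$. Under $\E'$ the polynomials $\wh D_1,\dots,\wh D_M$ are i.i.d. On $\cE$ and for $|z|=2^{-d}$, Lemma \ref{fit} gives
\[
\big(\E'|\wh D_l(z)|^2\big)^{1/2}\le C\delta\sum_{j\ge0}2^{-d(j+1)}2^{jd/2}\le C_1\delta.
\]
By Cauchy's formula, Minkowski's inequality and independence, the coefficient of $z^q$ in $\prod_{l\le k}\wh D_l$ has conditional $L_2$ norm at most $2^{dq}(C_1\delta)^k$. Summing over $q\le M$ gives the first bound.

Let $D=\E'\wh D_1$, so that $D(1)=m_J-\wh m$. We have $\E'w_k=[D^k]_M$. This remains true for $k>M$, because $D(0)=0$. On $\cE$ and for $|z|=2^{s/2}$,
\[
|D(z)|\le C\delta\sum_{j\ge0}2^{s(j+1)/2}2^{-js}\le C_1\delta.
\]
By Cauchy's inequality, the coefficient of $z^q$ in $D^k$ is at most $2^{-sq/2}(C_1\delta)^k$ in modulus. Summing over $q>M$ bounds $|D(1)^k-[D^k]_M|$ as claimed. If $k\le\ell$, this difference is zero, since $D^k$ has degree at most $\ell(J+1)\le M$ for large $n$. \eop

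\subsection*{Proof of Lemma \ref{test}}

The claims for $E_t$ and $\Id$ are immediate. By Plancherel's identity, $\int(K_1^{(j)})^2\le\int K_1^2$ for all $j$. With $f\le L$, this gives the second moment bound for $T_p$. Since $T_p=b_1^pT_0^{(p)}$, we have $\bar T_p=b_1^pF^{(p)}$.

Next, $F(u)=\int K_1(v)f(e-u+b_1v)dv$, where $K_1$ has integral $1$ and all its higher moments vanish. Hence $|F(0)-f(e)|\le Cb_1^\beta$ and $\|F^{(k)}\|_\infty\le C$ for $k\le\ell$. Moreover,
\[
|F^{(\ell+1)}(u)|=\frac1{b_1}\Big|\int K_1'(v)\big[f^{(\ell)}(e-u+b_1v)-f^{(\ell)}(e-u)\big]dv\Big|\le Cb_1^{\beta-\ell-1}.
\]
The spectrum of $F$ lies in $[-1/b_1,1/b_1]$, so Bernstein's inequality for band-limited functions gives $\|F^{(k+1)}\|_\infty\le b_1^{-1}\|F^{(k)}\|_\infty$. Thus $\|F^{(k)}\|_\infty\le Cb_1^{\min(\beta-k,0)}$ for all $k$, with one constant $C$. It follows that $\|\bar T_p^{(k)}\|_\infty\le Cb_1^{\min(\beta-k,p)}$, which implies the claim. \eop

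\subsection*{Proof of Lemma \ref{expansion}}

By Taylor's formula and Lemma \ref{test},
\[
\Big|\int\bar T(\rho)g-\sum_{q=0}^\ell a_q\bar T^{(q)}(0)\Big|\le Cb_1^{\beta-\ell-1}\int|\rho|^{\ell+1}g\le C\Theta^{\ell+1}b_1^\beta.
\]
In view of \eqref{theta}, it suffices to prove $\|S_n(T)-\int\bar T(\rho)g\|\le Cb_1^\beta$. In Case I, the integral is the mean of $S_n(T)$ given the training sample, and the conditional variance is at most $C/(nb_1)=Cb_1^{2\beta}$.

In Case II, work on $\cE$ and take $A\ge2C_1/(s\ln2)$. Then $\exp(C_1\delta/b_1)\le2^{sM/2}$. With $\Gamma=2^{(d+s/2)M}$, Lemma \ref{weights} gives
\begin{equation}
\sum_{k\ge0}\frac{(\E'w_k(x)^2)^{1/2}}{k!\,b_1^k}\le2\Gamma,\qquad\Gamma^2\le n^{\kappa\ln2}\le nb_1^{2\beta+1}. \label{Gam}
\end{equation}
The last inequality holds because $nb_1^{2\beta+1}=n^{\kappa+o(1)}$. Given the whole training sample, $S_n(T)$ has mean
\[
V=\int\sum_{k\ge0}\frac{(-1)^k}{k!}w_k(x)\,\bar T^{(k)}\big(m(x)-\wh m(x)\big)g(x)dx.
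\]
By Minkowski's inequality, Lemma \ref{test} and \eqref{Gam},
\[
\E'|S_n(T)-V|^2\le C\Gamma^2/(nb_1)\le Cb_1^{2\beta}.
\]

Under $\E'$ the contributions of the $b_0^{-d}$ cells to $V$ are independent, and the term $k=0$ is constant. For $k\ge1$ we have $\|\bar T^{(k)}\|_\infty\le Cb_1^{1/2-k}$, as $\beta>1/2$. Each cell thus contributes a variance of at most $Cb_0^{2d}b_1\Gamma^2$. Since $nb_0^db_1^2\asymp1/\ln n$,
\[
\E'|V-\E'V|^2\le Cb_0^db_1\Gamma^2\le C\Gamma^2/(nb_1)\le Cb_1^{2\beta}.
\]

Finally, replace $\E'w_k$ by $(m_J-\wh m)^k$ in $\E'V$. The series becomes the Taylor series of $\bar T$ about $m-\wh m$, evaluated at $m-m_J=\rho$. By Lemma \ref{test} it converges to $\bar T(\rho)$. Lemma \ref{weights} then gives
\[
\Big|\E'V-\int\bar T(\rho)g\Big|\le C2^{-sM/2}\sum_{k>\ell}\frac{(C_1\delta)^k}{k!}b_1^{\beta-k}\le Cb_1^\beta.
\]
The last three displays prove the lemma. \eop

\subsection*{Proof of Lemma \ref{cf}}

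Write $h=b_2$ and $K_h=h^{-d}K_0(\cdot/h)$. Let $\nu$ be the symmetric signed measure with density $(\chi g)(x)(\chi g)(y)K_h(x-y)$. We first show that, for complex $F_1,F_2\in\cH^s(C)$,
\begin{equation}
\int F_1(x)F_2(y)\,d\nu=\int F_1(x)F_2(x)\,d\nu+O(h^{2s}). \label{double}
\end{equation}
By symmetry, the two integrals differ by
\[
-\frac12\int\big(F_1(x)-F_1(y)\big)\big(F_2(x)-F_2(y)\big)d\nu.
\]
This settles the case $s\le1$. For $s>1$, put $x=y+z$ and write each difference as $\int_0^1z\cdot\nabla F_i(y+\theta z)d\theta$. Multiply the gradients by a smooth cutoff which is supported in $(0,1)^d$ and equals $1$ on the convex hull of the support of $\chi$. It then suffices to bound by $Ch^{2s}$ the integrals
\begin{equation}
\int z_az_{a'}K_h(z)\int\prod_{j=1}^4G_j(y+\theta_jz)\,dy\,dz, \label{four}
\end{equation}
where $\theta_j\in[0,1]$ and the $G_j$ belong to $\cH^{s-1}(C)$ on $\R^d$ and vanish outside $[0,1]^d$.

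Split $G_j=G_j^0+G_j^1$ with $G_j^0=G_j*K_{8h}$. Taylor's formula and Minkowski's inequality give $\|G_j^0\|_{L_4}\le C$ and $\|G_j^1\|_{L_4}\le Ch^{s-1}$. By H\"older's inequality, the terms of \eqref{four} with at least two factors $G_j^1$ are $O(h^2h^{2s-2})$. In any other term, there is an index $j_0$ such that all factors with $j\ne j_0$ are $G_j^0$. Replace $y$ by $y-\theta_{j_0}z$. For fixed $y$, the product is then a superposition of functions $\exp(\ii\xi\cdot z)$ with $|\xi|_\infty\le3/(8h)$. For these $\xi$ we have $\int z_az_{a'}K_h(z)\exp(\ii\xi\cdot z)dz=0$, because the Fourier transform of $K_h$ is constant for $|\xi|_\infty\le1/(2h)$. These terms vanish, and \eqref{double} follows.

Put $\nu_r=\int m(x)^rd\nu$ for $r=0,1$. Both are bounded. The Fourier transform of $\chi g$ has modulus at least $\cos(1)\int\chi g$ for $|\xi|_1\le1$, and that of $K_h$ is nonnegative and equals $1$ there. So Plancherel's identity gives $\nu_0\ge c$. Apply \eqref{double} with $F_1=m^r\exp(\ii tm)$ and $F_2=\exp(-\ii tm)$. As $\E[\eps\exp(\ii t\eps)]=-\ii\phi'(t)$,
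\[
\E U_0(t)=|\phi(t)|^2\nu_0+O(h^{2s}),\qquad\E U_1(t)=|\phi(t)|^2\nu_1-\ii\phi'(t)\overline{\phi(t)}\nu_0+O(h^{2s}).
\]
The kernel of $U_r(t)$ has second moment $O(h^{-d})$, and its conditional means given either argument have bounded second moments. Hence $\mathrm{Var}\,U_r(t)\le C(n^{-1}+n^{-2}h^{-d})\le Cv_n^2$. Also $h^{2s}\le v_n$.

For $|t|\le L^{-1/2}$ we have $|\phi(t)-1|\le1/2$ and $|\phi'(t)|\le\sqrt L$. So $|\phi(t)|^2\nu_0\ge c$, and the ratio of the leading terms,
\[
\lambda(t)=\nu_1/\nu_0-\ii\phi'(t)/\phi(t),
\]
is bounded by a constant. Take $A$ above this constant. Distinguishing whether or not $U_0(t)$ is within $c/2$ of its leading term, we see that $|\wh\lambda(t)-\lambda(t)|$ is at most $C$ times the sum of the deviations of $U_0(t)$ and $U_1(t)$ from their leading terms. Thus $\E|\wh\lambda(t)-\lambda(t)|^2\le Cv_n^2$. Since $\phi'(0)=0$, we have $\phi(t)=\exp(\ii\int_0^t(\lambda(u)-\lambda(0))du)$. This exponent and that of $\wh\phi(t)$ are bounded by $2A$ in modulus, which gives both claims. \eop

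\subsection*{Proof of Lemma \ref{perturb}}

Let $\omega(v)=\int\cos(tv)\omega_*(t)dt$, where $\omega_*\ge0$ is smooth, nonzero and supported in $[1,1+\vartheta]$. Then $\omega''(0)<0$. Define $\psi$ by
\[
\gamma(y)\psi(y)=c_0b^{\beta+2}\frac{d^2}{dy^2}\Big[\gamma(y)\,\omega\Big(\frac{y-e}b\Big)\Big].
\]
Integration by parts gives $\int\gamma\psi=\int y\gamma(y)\psi(y)dy=0$. Moreover $\psi(y)=c_0b^\beta\psi_b((y-e)/b)$, where
\[
\psi_b(v)=\omega''(v)-2b(e+bv)\omega'(v)+b^2\big((e+bv)^2-1\big)\omega(v).
\]
Differentiation and multiplication by polynomials do not enlarge the spectrum, so $\psi_*$ has the stated support. As $b\to0$, $\psi_b\to\omega''$ in the Schwartz space. The three bounds follow by scaling, and so does $\gamma\psi\in\cH^\beta(Cc_0)$. For small $c_0$, we get $|\psi|\le1/2$ and $f_\pm\in\cH^\beta(L)$, and the second moments of $f_\pm$ are at most $3/2$. \eop

\subsection*{Proof of Lemma \ref{varprior}}

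Choose $q\ge2$ with $nh^{2s(q+1)}\to0$. Gauss--Hermite quadrature provides a finitely supported law for $\zeta_k$ with the first $q$ moments of $\mathcal N(0,1)$. For small $c_0$ the models lie in $\cP$. To bound the distance we may take $\sigma=1$.

Link $i$ and $j$ when $|X_i-X_j|_\infty\le2h$. Counting spanning trees shows that a component with more than $R$ points exists with probability at most $C_Rn(nh^d)^R$. As $d>4s$, this tends to $0$ for a large fixed $R$. Fix a design with no such component. Different components are independent under both laws.

On a component with $k\le R$ points, the vector of responses is $\varrho V$ plus an independent standard normal vector. Under $P_0$, $V=V_0$ is standard normal. Under $P_1$, $V=V_1=(\sum_{k'}\zeta_{k'}\Psi_{k'}(X_i))_i$ is bounded and centered. With respect to $\gamma_k=\mathcal N(0,I_k)$, the densities are
\[
p_r(y)=\E\exp\big(\varrho V_r\cdot y-\varrho^2|V_r|^2/2\big)\ge\exp(-\varrho^2k/2),\qquad r=0,1,
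\]
by Jensen's inequality. We have $\int p_rp_{r'}d\gamma_k=\E\exp(\varrho^2V_r\cdot V'_{r'})$, where $V'_{r'}$ is an independent copy of $V_{r'}$. Expanding the exponential,
\[
\int(p_1-p_0)^2d\gamma_k=\sum_{j\ge0}\frac{\varrho^{2j}}{j!}\big|\E V_1^{\otimes j}-\E V_0^{\otimes j}\big|^2.
\]
The $j$th term is at most $(C\varrho^2)^j$, and it vanishes for $j\le1$. If $k=1$ it vanishes for all $j\le q$, because $\sum\Psi_{k'}^2=1$. So the $\chi^2$ divergence, and with it the Kullback divergence, is at most $C\varrho^4$ on any component and $C\varrho^{2q+2}$ on a single point.

The expected number of linked pairs is at most $Cn^2h^d$. By Pinsker's and Jensen's inequalities,
\[
\mathrm{TV}(P_0,P_1)\le o(1)+C\big(n\varrho^{2q+2}+n^2h^d\varrho^4\big)^{1/2}\le o(1)+Cc_0^2.
\]
The constant $C$ does not depend on $c_0$, so it remains to take $c_0$ small. \eop

\end{document}
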